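\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\renewcommand{\vec}{\mathbf}
\newcommand{\T}{\mathsf{T}}
\newcommand{\fp}{\operatorname{fp}}

\title{Conjugate gradient variants can need exponentially many\\
iterations in floating point arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rounding errors delay the conjugate gradient method, but the existing theory
mainly bounds this delay from above. We prove lower bounds which hold for
floating point arithmetic itself, with no random or adversarial model of the
errors. We use $d$-bit binary arithmetic with rounding to nearest and no
overflow or underflow, and we accumulate matrix-vector products from left to
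right without fused multiply-add. For all large $d$ and
$e^4\le\kappa\le2^{d/4}$, we construct a positive definite system with condition
number $O(\kappa)$ and only $O(d\log^2\kappa)$ unknowns on which the standard
algorithm needs $\Omega(\sqrt\kappa)$ iterations to reduce the residual by a
fixed factor. A related system with $n=O(d^2)$ unknowns needs
$\exp(\Omega(\sqrt n))$ iterations. For the updated residual, the exponential
bound extends to every rule for choosing positive scalar coefficients, and so to
three non-pipelined communication-hiding variants up to breakdown. These results
follow from a converse to Greenbaum's relaxed minimax bound. It holds, up to a
constant factor, on matrices which we construct from any prescribed weights and
sufficiently separated eigenvalues.
\end{abstract}

\noindent\textbf{Key words.} conjugate gradient, floating point arithmetic,
delay of convergence, lower bounds

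\smallskip
\noindent\textbf{AMS subject classifications.} 65F10, 65G50, 65Y20

\section{Introduction and background}

In exact arithmetic, the conjugate gradient method (CG) \cite{HS} has two
classical guarantees for a symmetric positive definite system
$\vec A\vec x=\vec b$ of order $n$ and condition number $\kappa$. It terminates
within $n$ steps, and it reaches a fixed accuracy within $O(\sqrt\kappa)$ steps.
Rounding errors destroy the first guarantee, and runs of more than $10n$
iterations are common; see the experiments in \cite{CC}. This paper asks how much
of that guarantee survives in the worst case.

Many mathematically equivalent variants of CG have been designed to hide
communication on parallel machines. Algorithm~\ref{alg} displays, without
preconditioning, six of the seven variants compared by Chen and Carson \cite{CC}.
Recurrence (S) is used by the standard algorithm (HS-CG), by the variant of
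Meurant (M-CG) \cite{Meurant}, and by the predict-and-recompute variant (PR-CG).
Recurrence (C) is used by Chronopoulos and Gear (CG-CG) \cite{CG}, and (P) by the
two pipelined predict-and-recompute variants. Variants which share a recurrence
differ only in their scalars. HS-CG uses
\begin{equation}\label{hs}
\alpha_k=\frac{\langle\vec r_k,\vec r_k\rangle}{\langle\vec p_k,\vec s_k\rangle},
\qquad
\beta_k=\frac{\langle\vec r_k,\vec r_k\rangle}
{\langle\vec r_{k-1},\vec r_{k-1}\rangle}.
\end{equation}
It is observed in \cite{CC} that the choice of scalar formulas affects
convergence, and a systematic search for better variants is proposed there.

\begin{algorithm}[ht]
\caption{Vector recurrences of the CG variants}\label{alg}
\begin{algorithmic}[1]
\State $\vec x_0=\vec0$,\quad $\vec r_0=\vec p_0=\vec b$,\quad
$\vec s_0=\vec A\vec p_0$
\For{$k=1,2,\ldots$}
\State $\vec x_k=\vec x_{k-1}+\alpha_{k-1}\vec p_{k-1}$,\quad
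$\vec r_k=\vec r_{k-1}-\alpha_{k-1}\vec s_{k-1}$
\State $\vec p_k=\vec r_k+\beta_k\vec p_{k-1}$
\State $\vec s_k=\begin{cases}
\vec A\vec p_k&\text{(S)}\\
\vec A\vec r_k+\beta_k\vec s_{k-1}&\text{(C)}\\
\bigl(\vec A\vec r_{k-1}-\alpha_{k-1}(\vec A\vec s_{k-1})\bigr)
+\beta_k\vec s_{k-1}&\text{(P)}
\end{cases}$
\EndFor
\end{algorithmic}
\end{algorithm}

The accepted explanation of the delay is due to Greenbaum \cite{G89}. A run which
nearly satisfies the Lanczos recurrence and local orthogonality behaves like exact
CG on a larger matrix, whose eigenvalues lie in tiny intervals $I_i$ around the
eigenvalues of $\vec A$. Its error is then bounded by the relaxed minimax value
\begin{equation}\label{minimax}
\min_{\deg q\le k,\ q(0)=1}\ \max_i\ \max_{z\in I_i}|q(z)|.
\end{equation}
A simpler backward model of this kind was recently given by Chen \cite{Chen}.
Upper bounds of order $\sqrt\kappa$ for Lanczos-based solvers in finite precision
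are proved in \cite{DGK,MMS}. Experiments in \cite{GS,GLC} indicate that the
intervals predict the actual delay well.

Much less is known in the other direction. The closest earlier result is due to
Musco, Musco, and Sidford \cite{MMS}. They give a geometrically graded spectrum
with polylogarithmically many points for which \eqref{minimax} stays large until
$k$ is of order $\kappa^{1/5}$. This limits what the upper bound can prove, but it
does not show that any computation is slow. Indeed, there are structured inputs on
which the floating point Lanczos algorithm makes no errors at all \cite{ST}. A
lower bound must therefore use the errors which are actually committed. Sinha
\cite{Sinha} does so for $2\times2$ examples by following every operation, and
obtains a cycle for steepest descent and a discrepancy between CG and Lanczos. We
know of no published superpolynomial lower bound for CG under a specified rounding
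rule.

We make three contributions. First, given weights and sufficiently separated
points $\lambda_1,\ldots,\lambda_N$, we construct a system of order $31N$ whose
spectral measure has those weights near those points. On it, the computed residual
is bounded \emph{below} by a constant times a weighted form of \eqref{minimax}, as
long as the scalars are positive and satisfy a size condition
(Theorem~\ref{thm:main}). Second, we verify these conditions for HS-CG. We deduce
that, for large enough precision, it can need order $\sqrt\kappa$ iterations in
polylogarithmic dimension, and $\exp(\Omega(\sqrt n))$ iterations in dimension $n$
(Corollary~\ref{cor}). Third, we show that no choice of positive scalars in (S) or
(C), whether predicted or recomputed, avoids the exponential worst case for the
updated residual (Theorem~\ref{thm:model}).

The idea is to make one rounding error predictable. Our matrices are symmetric,
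but certain rows of the computed product always lose the same small term. The
algorithm then sees a slightly nonsymmetric matrix with no real eigenvalues.
Positive scalars produce residual polynomials with real roots, and a real root
cannot annihilate a nonreal eigenvalue. Most of the analysis shows that the
remaining, unpredictable errors cannot undo this effect.

Throughout, floating point numbers are binary with $d$ significant bits and an
unbounded exponent, and $\epsilon=2^{-d}$. Each operation is rounded to nearest,
with ties to even, and $\fp(\cdot)$ denotes a computed result. In a matrix-vector
product, each scalar product is rounded and the terms are added in order of
increasing column index. This is the textbook loop, for dense storage or for sorted
sparse storage. Vector updates are computed entrywise, and inner products may be
summed in any order. We write $\|\cdot\|$ for the Euclidean and spectral norms.
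The letters $c$ and $C$ denote positive absolute constants which may change from
line to line, while numbered constants are fixed. The constant $C_0$ is taken large
enough for all statements in which it appears. The other constants in
Sections~\ref{sec:der} and~\ref{sec:round} do not depend on it.

\section{Derivation of the matrices}\label{sec:der}

If $g$ is a power of two and $\tau=\epsilon g/4$, then every floating point number
$\xi$ satisfies
\begin{equation}\label{absorb}
\fp(g\xi\pm\tau\xi)=g\xi,
\end{equation}
because the neighbors of a nonzero $g\xi$ are at distance at least
$\epsilon|g\xi|$ from it. So the sum $\tau\xi+g\xi-g\xi$, computed from left to
right, is zero. To use this in a matrix-vector product we need several entries of
the vector to be exactly equal, and to remain so in every iteration.

\subsection{A block with a predictable error}

Let $\lambda\in(0,1]$ be a floating point number and let $L$ be a power of two.
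Let $g$ be the largest power of two not exceeding $L\sqrt\lambda$, and set
$\tau=\epsilon g/4$, $\tau'=\tau/64$, and $W=8L^2$. With
$\vec e=(0,0,0,1,0)^\T$ and $\vec h=(0,0,1,-1,0)^\T$, define the $5\times5$ and
$25\times4$ matrices
\[
\vec H=\begin{bmatrix}
4\lambda&0&0&-2\lambda&-\lambda\\
0&W&-W&2\lambda&-\lambda\\
0&-W&2W&-W&\lambda\\
-2\lambda&2\lambda&-W&W&\lambda\\
-\lambda&-\lambda&\lambda&\lambda&\lambda
\end{bmatrix},\qquad
\vec C=\begin{bmatrix}
\tau\,\vec e\,(-1,-1,1,1)\\
g\,\vec h\,(1,-1,0,0)\\
\tau\,\vec e\,(2,2,-2,-2)\\
g\,\vec h\,(0,0,1,-1)\\
\tau\,\vec e\,(-1,-1,1,1)
\end{bmatrix}.
\]
Writing $\vec1$ for a vector of ones, form the symmetric matrix
\begin{equation}\label{block}
\begin{bmatrix}
\vec I_5\otimes\vec H&\vec C&\tau'\vec1&\vec0\\
\vec C^\T&\lambda\vec I_4&\vec0&\tau'\vec1\\
\tau'\vec1^\T&\vec0&\lambda&-\tau'\\
\vec0&\tau'\vec1^\T&-\tau'&\lambda
\end{bmatrix}.
\end{equation}
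Its block rows divide the indices into four \emph{classes}, of sizes $25$, $4$,
$1$, and $1$. Now move the indices $5,10,15,20,25$ so that they directly follow
the second class, in both rows and columns. They remain members of the first class.
We call the resulting $31\times31$ matrix $\vec G(\lambda)$.

A vector $\vec v$ is \emph{patterned} if it is constant on each class, and we then
write $[\vec v]\in\mathbb R^4$ for its four values. Define
\[
\vec E=\frac1{64}\begin{bmatrix}0&0&1&0\\64&0&0&1\\25&0&0&-1\\0&4&-1&0\end{bmatrix},
\]
and let $\vec E_0$ be the same matrix with the $(2,1)$ entry replaced by zero. The
characteristic polynomials of $64\vec E_0$ and $64\vec E$ are $(z^2-15)^2-125$ and
$(z^2-15)^2+131$, respectively. In particular, \emph{$\vec E$ has no real
eigenvalue}.

\begin{lemma}\label{lem:block}
Suppose $C_0\le L\le\sqrt\lambda/(C_0\epsilon)$, and let $\vec G=\vec G(\lambda)$.
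\begin{enumerate}
\item[(i)] The entries of $\vec G$ are floating point numbers, and its eigenvalues
lie in $[c\lambda,CL^2]$.
\item[(ii)] If $\vec v$ is patterned, then so is $\vec G\vec v$, and
$[\vec G\vec v]=(\lambda\vec I+\tau\vec E_0)[\vec v]$.
\item[(iii)] If $\vec v$ is a patterned floating point vector, then so is
$\fp(\vec G\vec v)$, and
\[
\bigl\|[\fp(\vec G\vec v)]-(\lambda\vec I+\tau\vec E)[\vec v]\bigr\|
\le C\epsilon\lambda\,\|[\vec v]\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Up to sign, each nonzero entry is a power of two or $\lambda$ times a power of
two. The upper bound on the eigenvalues is clear. For the lower bound, write
\[
\vec v^\T\vec H\vec v=W\psi(\vec v)+\lambda\phi(\vec v),\qquad
\psi(\vec v)=(v_2-v_3)^2+(v_3-v_4)^2 .
\]
On the kernel of $\psi$, in the coordinates $v_1,v_2,v_5$, the form $\phi$ has the
matrix
\[
\begin{bmatrix}4&-2&-1\\-2&4&1\\-1&1&1\end{bmatrix},
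\]
whose leading minors are $4$, $12$, and $8$. Thus $\phi$ is positive definite on
that kernel, and by compactness $\phi(\vec v)+C\psi(\vec v)\ge c\|\vec v\|^2$ on
$\mathbb R^5$. Since $\lambda\le1$ and $W$ is large,
\[
\vec v^\T\vec H\vec v\ge c\lambda\|\vec v\|^2+\tfrac12W(v_3-v_4)^2 .
\]
Let $y_1,\ldots,y_4$ be the coordinates of the second class. The entries $\pm g$
in the second block of $\vec C$ contribute
\[
2g(v_3-v_4)(y_1-y_2)\ge-\tfrac12W(v_3-v_4)^2-\tfrac12\lambda(y_1^2+y_2^2),
\]
because $g^2/W\le\lambda/8$. The fourth block is treated in the same way with
$y_3,y_4$. The entries involving $\tau$ or $\tau'$ form a matrix of norm at most
$C\tau\le C\lambda/C_0$. This proves (i).

(ii) All row sums of $\vec H$ equal $\lambda$, and all row and column sums of
$\vec C$ vanish. The claim can now be read off from \eqref{block}.

(iii) Let $[\vec v]=(\xi_1,\ldots,\xi_4)^\T$, $y=\fp(\lambda\xi_1)$, and
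$w=W\xi_1$. Scaling by a signed power of two commutes with rounding. A row of the
first class meets, in this order, the first four columns of $\vec H$, a row of
$\vec C$, the last column of $\vec H$, and the entry $\tau'$. Over the first four
columns, the partial sums in the five rows of $\vec H$ are exactly
\[
\begin{matrix}
4y,&4y,&4y,&2y;\\
0,&w,&0,&2y;\\
0,&-w,&w,&0;\\
-2y,&0,&-w,&0;\\
-y,&-2y,&-y,&0.
\end{matrix}
\]
Only the third and fourth rows meet nonzero entries of $\vec C$, and they do so
with partial sum zero. Along a row of $\vec C$, every partial sum is zero or a
signed power of two times $\xi_2$. No rounding occurs there, and the sum returns to
zero. After the last column of $\vec H$, every row therefore holds $y$. All $25$
rows return $\fp(y+\tau'\xi_3)$.

A row of the second class first meets a column of $\vec C$. The nonzero terms are
$\xi_1$ times
\[
(-\tau,\ \pm g,\ \mp g,\ 2\tau,\ -\tau)\qquad\text{or}\qquad
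(\tau,\ -2\tau,\ \pm g,\ \mp g,\ \tau).
\]
By \eqref{absorb}, the computed partial sums are $\xi_1$ times
\[
(-\tau,\ \pm g,\ 0,\ 2\tau,\ \tau)\qquad\text{or}\qquad
(\tau,\ -\tau,\ \pm g,\ 0,\ \tau).
\]
Both sequences end in $\tau\xi_1$, although the exact sum is zero. All four rows
then add $\fp(\lambda\xi_2)$ and $\tau'\xi_4$, and so return the same number.

The last two classes are single rows, each with at most $27$ nonzero entries of
size at most $\lambda$. Hence the result is patterned. Every rounding error other
than \eqref{absorb} is at most $C\epsilon\lambda\|[\vec v]\|$, which gives the
bound.
\end{proof}

\subsection{The linear system}

Let $\lambda_1,\ldots,\lambda_N\in(0,1]$ and $b_1,\ldots,b_N\ne0$ be floating
point numbers. Let $\Delta$ be the smallest distance between two of the numbers
$0,\sqrt{\lambda_1},\ldots,\sqrt{\lambda_N}$. For a power of two $L$ with
$C_0\le L\le\Delta/(C_0\epsilon)$, set
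\begin{equation}\label{system}
\vec A=\operatorname{diag}\bigl(\vec G(\lambda_1),\ldots,\vec G(\lambda_N)\bigr),
\qquad \vec b=(b_1\vec1^\T,\ldots,b_N\vec1^\T)^\T .
\end{equation}
This system has order $n=31N$ and condition number at most $CL^2/\min_i\lambda_i$.
By Lemma~\ref{lem:block}(ii), the $i$th block of $\vec b$ is a combination of four
eigenvectors whose eigenvalues are within $\epsilon L\sqrt{\lambda_i}$ of
$\lambda_i$. The other eigenvectors of $\vec A$ are orthogonal to $\vec b$, and
exact CG terminates within $4N$ steps.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} on \eqref{system} in floating point arithmetic for
$k\le\Delta/(C_0\epsilon L)$ steps. Let the scalars
$\alpha_0,\ldots,\alpha_{k-1}$ and $\beta_1,\ldots,\beta_{k-1}$ be positive
floating point numbers, chosen by any rule. Assume one of the following.
\begin{enumerate}
\item[(a)] All of the numbers $1/\alpha_j$ and $\beta_j/\alpha_{j-1}$ are at most
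$(L/C_0)^2$. If recurrence (P) is used, then so are the numbers
$\alpha_{j-1}/\beta_j$.
\item[(b)] Recurrence (S) or (C) is used, and $k\le L/C_0$.
\end{enumerate}
Then there is a polynomial $q$ of degree $k$, with positive roots and $q(0)=1$,
such that
\begin{equation}\label{mainbound}
\|\vec r_k\|^2\ge c\sum_{i=1}^N b_i^2\max_{z\in I_i}|q(z)|^2,\qquad
I_i=\bigl\{z:\ |\sqrt z-\sqrt{\lambda_i}|\le c_0\epsilon L\bigr\}.
\end{equation}
\end{theorem}

Consider any larger problem in which the weight at $\lambda_i$ is spread over
$I_i$. By \eqref{mainbound}, the floating point run beats the smallest Krylov
residual for that problem by at most a constant factor. With equal weights, the
relative residual is at least $cN^{-1/2}$ times \eqref{minimax}. The first two
quantities in (a) are the summands of the diagonal entries of the Lanczos matrix.
In exact CG on \eqref{system} they are less than $2$.

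\section{Rounding error analysis}\label{sec:round}

In this section we prove Theorem~\ref{thm:main}. When $L$ is a constant, the
predictable error exceeds the others by only a constant factor. We therefore cannot
afford to add up the other errors over the iterations. Instead we regard all of
them as one perturbation of a banded matrix, whose norm does not grow with $k$.

\subsection{A perturbed three-term recurrence}

Let $a_0,\ldots,a_{2k-1}$ be positive and let $a_{-1}=0$. Let $\vec J$ be the
symmetric tridiagonal matrix of order $2k$ with zero diagonal and off-diagonal
entries $a_0,\ldots,a_{2k-2}$. Separating even and odd indices puts $\vec J$ in the
form $\left[\begin{smallmatrix}\vec0&\vec K\\\vec K^\T&\vec0\end{smallmatrix}\right]$
of Golub and Kahan \cite{GK}, where $\vec K$ is bidiagonal with diagonal entries
$a_{2j}$. The eigenvalues of $\vec J$ are $\pm\omega_1,\ldots,\pm\omega_k$, where
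the $\omega_j>0$ are the singular values of $\vec K$.

\begin{lemma}\label{lem:rec}
There are constants $c_1,c_2,C_1$ with the following property. Let
$0<\rho\le c_1\sigma$. Let $\vec S_t=\sigma\vec I$ for all $t$ of one parity, and
$\vec S_t=\sigma\vec I+\rho\vec E$ for all $t$ of the other. Suppose that
$\vec z_{-1}=\vec0$ and that $\vec z_0,\ldots,\vec z_{2k}\in\mathbb R^4$ satisfy
\begin{equation}\label{rec}
a_t\vec z_{t+1}+a_{t-1}\vec z_{t-1}=\vec S_t\vec z_t+\vec f_t,\qquad
\|\vec f_t\|\le c_1\rho\,(\|\vec z_t\|+\|\vec z_{t-1}\|),
\end{equation}
for $0\le t<2k$. Then
\[
a_0\cdots a_{2k-1}\|\vec z_{2k}\|\ge\|\vec z_0\|
\prod_{\omega}\max\{|\sigma-\omega|-C_1\rho,\ c_2\rho\},
\]
where $\omega$ runs over the $2k$ eigenvalues of $\vec J$.
\end{lemma}

\begin{proof}
We can write $\vec f_t=\vec F_t\vec z_t+\vec F_t'\vec z_{t-1}$ with matrices of
rank at most one and norm at most $c_1\rho$. Hold these matrices fixed. The
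recurrence is then linear, and its solution from an arbitrary initial vector
$\vec y_0$ is $\vec y_t=\vec P_t\vec y_0$ for certain $4\times4$ matrices
$\vec P_t$. Set $\vec P=a_0\cdots a_{2k-1}\vec P_{2k}$ and
$\chi=2(\|\vec E\|+1)\rho$, and assume $c_1\le1$. We bound $|\det\vec P|$ from
below and $\|\vec P\|$ from above.

\emph{The determinant.} Let $\vec M$ be the block tridiagonal matrix, with block
indices $0,\ldots,2k-1$, whose row $t$ contains
\[
\vec F_t'-a_{t-1}\vec I,\qquad \vec S_t+\vec F_t,\qquad -a_t\vec I
\]
in columns $t-1$, $t$, and $t+1$. For each $t\ge1$, add block column $t$,
multiplied on the right by $\vec P_t$, to block column $0$. That column becomes
zero except for its last block, which is $a_{2k-1}\vec P_{2k}$. Deleting it and the
last block row leaves a block triangular matrix with diagonal blocks $-a_t\vec I$.
Hence
\begin{equation}\label{det}
|\det\vec P|=|\det\vec M|.
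\end{equation}
Since $\|\vec M-(\sigma\vec I-\vec J)\otimes\vec I_4\|\le\chi$, the ordered
singular values of $\vec M$ are within $\chi$ of the numbers $|\sigma-\omega|$,
each repeated four times.

We claim that they are also at least $c\rho$. Omit the matrices $\vec F_t$ and
$\vec F_t'$ for the moment. The singular value decomposition of $\vec K$ then makes
$\vec M$ orthogonally similar to the direct sum of the matrices
\[
\vec M_j=\begin{bmatrix}\sigma\vec I&-\omega_j\vec I\\
-\omega_j\vec I&\sigma\vec I+\rho\vec E\end{bmatrix}.
\]
If $|\sigma-\omega_j|\ge\sigma/2$, the smallest singular value of $\vec M_j$ is at
least $\sigma/2-\rho\|\vec E\|\ge\rho$ for small $c_1$. Otherwise we use
\[
\vec M_j^{-1}=\begin{bmatrix}\sigma\vec I+\rho\vec E&\omega_j\vec I\\
\omega_j\vec I&\sigma\vec I\end{bmatrix}
\Bigl(\vec I_2\otimes\bigl((\sigma^2-\omega_j^2)\vec I+\sigma\rho\vec E\bigr)^{-1}\Bigr).
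\]
The first factor has norm at most $3\sigma$. Because $\vec E$ has no real
eigenvalue, $\|(x\vec I+\vec E)^{-1}\|$ is bounded over $x\in\mathbb R$, so the
second factor has norm at most $C/(\sigma\rho)$. Restoring $\vec F_t$ and
$\vec F_t'$ changes $\vec M$ by at most $2c_1\rho$ in norm, so the claim holds for
small $c_1$. With \eqref{det} it gives
\begin{equation}\label{detlow}
|\det\vec P|\ge\prod_\omega\max\{|\sigma-\omega|-\chi,\ c\rho\}^4 .
\end{equation}

\emph{The norm.} Every solution $\vec y_t=\vec P_t\vec y_0$ satisfies
\begin{equation}\label{defect}
\|a_t\vec y_{t+1}+a_{t-1}\vec y_{t-1}-\sigma\vec y_t\|
\le\tfrac12\chi\,(\|\vec y_t\|+\|\vec y_{t-1}\|).
\end{equation}
We construct complex numbers $y_t$ which satisfy the same inequality, and for which
$|y_t|=\|\vec y_t\|$ and
$\operatorname{Re}(\bar y_{t-1}y_t)=\langle\vec y_{t-1},\vec y_t\rangle$. Start
with $y_{-1}=0$ and $y_0=\|\vec y_0\|$.

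Given $y_{t-1}$ and $y_t$, identify $\mathbb C$ isometrically with a plane through
the origin of $\mathbb R^4$, so that these numbers correspond to $\vec y_{t-1}$ and
$\vec y_t$. In this plane, choose a line through $\vec0$ and $\vec y_t$, and a
closed half-plane bounded by it which contains
$\sigma\vec y_t-a_{t-1}\vec y_{t-1}$. Rotate $a_t\vec y_{t+1}$ about the line into
this half-plane, and call the result $a_ty_{t+1}$. The rotation preserves the norm
and the inner product with $\vec y_t$. It does not increase the distance to any
point of the half-plane, so \eqref{defect} is preserved as well.

We now write the scalar defect as $\varphi_ty_t+\varphi_t'y_{t-1}$, with complex
coefficients of modulus at most $\chi/2$. The argument for \eqref{det}, with blocks
of size one, gives
\[
a_0\cdots a_{2k-1}|y_{2k}|=|y_0|\,|\det(\sigma\vec I-\vec J+\boldsymbol\Phi)|
\]
for a bidiagonal matrix $\boldsymbol\Phi$ with $\|\boldsymbol\Phi\|\le\chi$.
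Bounding the singular values once more, we obtain
\begin{equation}\label{normup}
\|\vec P\|\le\prod_\omega(|\sigma-\omega|+\chi).
\end{equation}

\emph{Combining the bounds.} The smallest singular value of $\vec P$ is at least
$|\det\vec P|/\|\vec P\|^3$. By \eqref{detlow} and \eqref{normup}, this is at least
the product of the factors $m^4/(x+\chi)^3$, where $x=|\sigma-\omega|$ and
$m=\max\{x-\chi,c\rho\}$. Since $x+\chi\le m+2\chi\le Cm$, each factor is at least
$c_2\rho$. For $x\ge\chi$, Bernoulli's inequality shows that it is also at least
\[
(x+\chi)\Bigl(1-\frac{2\chi}{x+\chi}\Bigr)^4\ge x-7\chi .
\]
This proves the lemma with $C_1=14(\|\vec E\|+1)$.
\end{proof}

\subsection{The conjugate gradient variants}

By Lemma~\ref{lem:block}(iii) and induction, every block of every computed vector
is patterned. Fix a block $i$ and let $\lambda=\lambda_i$. Write
$\vec R_j,\vec U_j,\vec V_j\in\mathbb R^4$ for the values of
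$\vec r_j,\vec p_j,\vec s_j$ on this block. Set $\sigma=\sqrt\lambda$ and
$\rho=\tau/\sigma$, so that
\[
\epsilon L/8\le\rho\le\epsilon L/4\le c_1\sigma .
\]
The value of $\beta_k$ does not affect $\vec r_k$, so we take it to be $1$. Define
\[
a_{2j}=\alpha_j^{-1/2},\qquad a_{2j+1}=(\beta_{j+1}/\alpha_j)^{1/2},\qquad
\pi_j=(-1)^j(\beta_1\cdots\beta_j)^{1/2}.
\]

For recurrence (S), the standard error bounds for vector updates and
Lemma~\ref{lem:block}(iii) give
\begin{align*}
\vec U_j&=\vec R_j+\beta_j\vec D_{2j}\vec U_{j-1}+O(\epsilon\|\vec R_j\|),\\
\vec R_{j+1}&=\vec D_{2j+1}\vec R_j-\alpha_j(\lambda\vec I+\tau\vec E)\vec U_j
+O(\epsilon\alpha_j\lambda\|\vec U_j\|).
\end{align*}
Here the $\vec D_t$ are diagonal, $\|\vec D_t-\vec I\|\le3\epsilon$,
$\vec D_0=\vec I$, and $\vec U_{-1}=\vec0$. In the variables
$\vec z_{2j}=\vec R_j/\pi_j$ and
$\vec z_{2j+1}=\sigma\sqrt{\alpha_j}\,\vec U_j/\pi_j$, these equations become
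\begin{equation}\label{gk}
a_t\vec z_{t+1}+a_{t-1}\vec D_t\vec z_{t-1}
=\vec S_t\vec z_t+O(\epsilon\sigma\|\vec z_t\|),
\end{equation}
with the term $\rho\vec E$ present for odd $t$.

For recurrence (C) we instead set
$\vec z_{2j+1}=\sqrt{\alpha_j}\,\vec V_j/(\sigma\pi_j)$. The updates of $\vec s_j$
and $\vec r_{j+1}$ again give \eqref{gk}, now with $\rho\vec E$ present for even
$t$. For (P) we use the same variables. The computed value of
$\vec A\vec r_{j-1}-\alpha_{j-1}(\vec A\vec s_{j-1})$ on the block is
\[
(\lambda\vec I+\tau\vec E)\vec R_j
+O\bigl(\epsilon\lambda(\|\vec R_j\|+\alpha_{j-1}\|\vec V_{j-1}\|)\bigr).
\]
Thus \eqref{gk} acquires one more error term, of size
$O(\epsilon\lambda\|\vec z_{t-1}\|/a_{t-1})$, for even $t\ge2$.

Under assumption (a), we move $a_{t-1}(\vec D_t-\vec I)\vec z_{t-1}$ to the
right-hand side. The total error is then at most
$C\epsilon(L/C_0)(\|\vec z_t\|+\|\vec z_{t-1}\|)$, so \eqref{rec} holds for large
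$C_0$.

Under assumption (b) the $a_t$ may be arbitrarily large. We remove the $\vec D_t$
by diagonal scaling, as in the perturbation theory of bidiagonal matrices
\cite{DK}. Let $\boldsymbol\Theta_{-1}=\boldsymbol\Theta_0=\vec I$ and
$\boldsymbol\Theta_{t+1}=\vec D_t\boldsymbol\Theta_{t-1}$. Then
$\|\boldsymbol\Theta_t-\vec I\|\le Ck\epsilon\le\frac12$. The vectors
$\tilde{\vec z}_t=\boldsymbol\Theta_t^{-1}\vec z_t$ satisfy
\[
a_t\tilde{\vec z}_{t+1}+a_{t-1}\tilde{\vec z}_{t-1}
=\vec S_t\tilde{\vec z}_t+O(k\epsilon\sigma\|\tilde{\vec z}_t\|),
\]
which is \eqref{rec} because $k\le L/C_0$. Returning to $\vec z_{2k}$ costs at
most a factor of two.

In both cases Lemma~\ref{lem:rec} applies. We have
$\prod_j\omega_j^2=(\det\vec K)^2=\prod_j\alpha_j^{-1}$, and so
$a_0\cdots a_{2k-1}=|\pi_k|\prod_j\omega_j^2$. Put $\delta=\epsilon L$,
$c_0=c_2/8$, and $\sigma_i=\sqrt{\lambda_i}$. On block $i$ we obtain
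\begin{equation}\label{product}
\|\vec R_k\|\ge|b_i|\prod_{j=1}^k
\frac{\max\{|\sigma_i-\omega_j|-C_1\delta,\ c_0\delta\}\,
(\sigma_i+\omega_j-C_1\delta)}{\omega_j^2}.
\end{equation}
The numbers $\omega_j^2$ are the Ritz values of the run. They depend only on the
scalars, so they are the same for all blocks.

\subsection{From Ritz values to the minimax bound}

If $|\omega_j-\sigma_m|<\Delta/2$ for some $m$, which is then unique, move
$\omega_j$ towards $\sigma_m$ by the distance
$\min\{|\omega_j-\sigma_m|,(C_1+c_0)\delta\}$. Leave the other $\omega_j$ in
place. Call the resulting numbers $\tilde\omega_j$, and set
$q(z)=\prod_j(1-z/\tilde\omega_j^2)$.

Let $|x-\sigma_i|\le c_0\delta$. If $|\omega_j-\sigma_i|<\Delta/2$, then by
construction
\[
|x-\tilde\omega_j|\le\max\{|\sigma_i-\omega_j|-C_1\delta,\ c_0\delta\}.
\]
If $|\omega_j-\sigma_i|\ge\Delta/2$, the same inequality holds with an extra factor
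$1+C\delta/\Delta$. Since $\sigma_i\ge\Delta$, and since only numbers
$\omega_j>\Delta/2$ are moved, we also have
\[
x+\tilde\omega_j\le(1+C\delta/\Delta)(\sigma_i+\omega_j-C_1\delta),\qquad
\omega_j/\tilde\omega_j\le1+C\delta/\Delta .
\]
As $k\delta\le\Delta$, the product of all the extra factors is bounded by a
constant. Hence \eqref{product} gives
$|b_i|\max_{z\in I_i}|q(z)|\le C\|\vec R_k\|$. Squaring and summing over the
blocks proves Theorem~\ref{thm:main}.\qed

\section{A model problem}\label{sec:model}

We now choose the eigenvalues and weights. As in \cite{MMS}, the eigenvalues are
graded geometrically. Let
\begin{equation}\label{range}
e^4\le\kappa\le\epsilon^{-1/4},\qquad
\frac14\le\gamma\le\frac12-\frac1{\log\kappa}.
\end{equation}
For a small constant $c_3$, define
\[
h=\frac{c_3(1/2-\gamma)}{d},\qquad
N=\Bigl\lceil\frac{\log\kappa}{h}\Bigr\rceil,\qquad u_i=-(i-1)h,
\]
and let $\tilde I_i=[e^{u_i-\epsilon},e^{u_i+\epsilon}]$ for $i=1,\ldots,N$. We
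have $h\ge c/d^2>2\epsilon$ for large $d$, so these intervals are disjoint.

To bound polynomials from below on the intervals, we use the standard device of a
measure with controlled logarithmic potential; see \cite{DTT}.

\begin{lemma}\label{lem:pot}
For large $d$, there are weights $w_i>0$ with sum $1$ such that every polynomial
$q$ of degree $k$ with positive roots and $q(0)=1$ satisfies
\[
\sum_iw_i\max_{z\in\tilde I_i}|q(z)|^2\ge\exp(-Ck\kappa^{-\gamma}).
\]
\end{lemma}

\begin{proof}
Let $m_i$ be the measure $\frac h{2\epsilon}z^{-\gamma-1}\,\mathrm dz$ on
$\tilde I_i$. Its mass is at least $he^{-\gamma u_i}$. Let
\[
m'=\sum_im_i,\qquad m''=\sum_{u_i\ge-1}m_i,\qquad m=m'+5m''.
\]
The mass of $m''$ is at least $1$, and the mass $|m|$ of $m$ is at least
$c\kappa^\gamma$. We show that
\begin{equation}\label{potential}
\int\log|1-z/\theta|\,\mathrm dm(z)\ge-C\qquad\text{for all }\theta>0 .
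\end{equation}
The lemma then follows with $w_i=m(\tilde I_i)/|m|$, since by Jensen's inequality
the sum is at least $\exp(2|m|^{-1}\int\log|q|\,\mathrm dm)$.

Let $F(u)=e^{-\gamma u}\log|1-e^u|$, and let $\bar F(u)$ be the average of $F$
over $[u-\epsilon,u+\epsilon]$. Then
\[
\int\log|1-z/\theta|\,\mathrm dm_i=h\theta^{-\gamma}\bar F(u_i-\log\theta).
\]
Uniformly in $\gamma$, the function $F$ is integrable, $F'$ is integrable on
$|u|\ge1$, and $|F'(u)|\le C/|u|$ on $|u|\le1$. The total variation of $\bar F$ is
therefore at most
\[
\frac1\epsilon\int_{|u|\le3\epsilon}|F|+\int_{|u|\ge\epsilon}|F'|\le Cd .
\]
Comparing a Riemann sum with its integral gives, for $1\le M\le N$,
\begin{equation}\label{riemann}
\sum_{i\le M}\int\log|1-z/\theta|\,\mathrm dm_i\ge
\min_{|v|\le\epsilon}\int_{e^{v-Mh}}^{e^v}
\frac{\log|1-z/\theta|}{z^{\gamma+1}}\,\mathrm dz-Chd\,\theta^{-\gamma}.
\end{equation}

Let $z_*=e^{\epsilon-Nh}$. The support of $m$ lies above $z_*$. So if
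$\theta\le z_*/2$, the integrand in \eqref{potential} is nonnegative. Suppose now
that $\theta>z_*/2$. We use the classical integral
\[
\int_0^\infty\frac{\log|1-z/\theta|}{z^{\gamma+1}}\,\mathrm dz
=\theta^{-\gamma}\frac\pi\gamma\cot(\pi\gamma)\ge(1/2-\gamma)\theta^{-\gamma}.
\]
For small $c_3$, this exceeds the error term in \eqref{riemann}. The part of the
integral below $e^{v-Nh}$ is negative, and the part above $e^v$ is at most
$C+5\log^+(1/\theta)$. Taking $M=N$, we find
\[
\int\log|1-z/\theta|\,\mathrm dm'\ge-C-5\log^+(1/\theta).
\]
If $\theta\ge e^{-3}$, the integral against $m''$ is at least $-C$, by
\eqref{riemann} and the integrability of $F$. If $\theta<e^{-3}$, then
$\log|1-z/\theta|\ge\log(1/\theta)-2>0$ on the support of $m''$. In either case
that integral is at least $\log^+(1/\theta)-C$, and \eqref{potential} follows.
\end{proof}

Our model problem is \eqref{system} with $\lambda_i=\fp(e^{u_i})$ and
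$b_i=\fp(\sqrt{w_i})$. Its order is
\[
n=31N\le\frac{Cd\log\kappa}{1/2-\gamma}.
\]

\begin{theorem}\label{thm:model}
Let $d$ be larger than an absolute constant, and assume \eqref{range}.
\begin{enumerate}
\item[(i)] For a suitable constant $L$, the model problem has condition number at
most $C\kappa$. For $k\le cd\kappa^\gamma$, floating point HS-CG does not break
down, and
\begin{equation}\label{slow}
\min\{\|\vec r_k\|,\ \|\vec b-\vec A\vec x_k\|\}
\ge c\exp(-Ck\kappa^{-\gamma})\,\|\vec b\| .
\end{equation}
\item[(ii)] For a suitable $L\le Cd\kappa^\gamma$, the model problem has condition
number at most $Cd^2\kappa^{1+2\gamma}$. For $k\le d\kappa^\gamma$, every floating
point run of (S) or (C) with positive scalars satisfies
$\|\vec r_k\|\ge c\exp(-Ck\kappa^{-\gamma})\|\vec b\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), fix a power of two $L\ge\max\{3C_0,2/c_0\}$. For (ii), take the least
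power of two $L\ge C_0d\kappa^\gamma$. Since $\min_i\lambda_i\ge1/(2\kappa)$, the
bounds on the condition number follow from Lemma~\ref{lem:block}(i). We also have
$\Delta\ge ch/\sqrt\kappa$. In both cases, therefore,
\[
k\epsilon L/\Delta\le Cd^4\kappa^{3/2}\epsilon\le Cd^4\epsilon^{5/8}
\qquad(k\le d\kappa^\gamma),
\]
and this is less than $1/C_0$ for large $d$. Moreover $\tilde I_i\subset I_i$,
because $c_0L\ge2$. Theorem~\ref{thm:main}(b) and Lemma~\ref{lem:pot} now give
(ii).

For (i) we use Lemma~\ref{lem:hs} from the appendix. Since $n\le Cd^3$, the
quantity in its smallness hypothesis is at most
$Cd^4\kappa^2\epsilon\le Cd^4\epsilon^{1/2}$. So the scalars satisfy (a), and the
bound for $\|\vec r_k\|$ follows as before. The same lemma bounds the residual gap
by $Cd^4\epsilon^{5/8}\|\vec b\|$. For $k\le cd\kappa^\gamma$ with $c$ small, our
lower bound on $\|\vec r_k\|$ is at least $c\epsilon^{1/2}\|\vec b\|$. For large
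$d$ the gap is less than half of this, which proves \eqref{slow}.
\end{proof}

\begin{corollary}\label{cor}
There is an absolute tolerance $c_4>0$ such that, for all sufficiently large $d$,
there are positive definite systems with $d$-bit entries of each of the following
kinds. Here ``needs'' refers to the number of iterations that floating point HS-CG
takes to bring the true or updated relative residual below $c_4$.
\begin{enumerate}
\item[(i)] For any $e^4\le\kappa\le2^{d/4}$, a system of order at most
$Cd\log^2\kappa$ and condition number at most $C\kappa$ which needs at least
$\sqrt\kappa$ iterations.
\item[(ii)] A system of order $n\le Cd^2$ and condition number at most $C2^{d/4}$
which needs at least $2^{d/16}\ge\exp(c\sqrt n)$ iterations.
\item[(iii)] For any integers $m\ge1$ and $n\ge3$ with
$16m\log_2n\le d\le cn/(m\log n)$, a system of order at most $n$ and condition
number at most $Cn^{4m}$ which needs at least $n^m$ iterations.
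\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:model}(i) with $k\le e\kappa^\gamma$. For (i), take
$\gamma=1/2-1/\log\kappa$. For (ii) and (iii), take $\gamma=1/4$, with
$\kappa=2^{d/4}$ and $\kappa=n^{4m}$ respectively.
\end{proof}

In all of these examples the condition number is far below $1/\epsilon$. By (iii),
a guarantee of fewer than $n^m$ iterations on all systems with condition number
$O(n^{4m})$ cannot hold at any precision between $16m\log_2 n$ and
$cn/(m\log n)$ bits. Theorem~\ref{thm:model}(ii), with the parameters of
Corollary~\ref{cor}(ii), gives one system of order $O(d^2)$ which defeats M-CG,
PR-CG, and CG-CG at once. Each of them either produces a nonpositive or undefined
scalar, or takes $\exp(\Omega(\sqrt n))$ iterations to reduce its updated residual
by a fixed factor.

\section{Future work}

First, these are worst-case results. They rely on exactly repeated vector entries
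and on the stated evaluation of the matrix-vector product. Our proofs do not cover
generic right-hand sides, other summation orders, or fused multiply-add in that
product. Theorem~\ref{thm:main} concerns a matrix built from the prescribed
eigenvalues, and not every matrix which has them.

Second, we have not estimated the constants or run experiments, and we make no
claim about a particular precision such as $d=53$. Explicit examples in double
precision would be useful test problems.

Finally, we verified assumption (a) only for HS-CG, so the result for the pipelined
predict-and-recompute variants is conditional on their scalars. We have not treated
the variant of Ghysels and Vanroose \cite{GV}, or the preconditioned variants in
\cite{CC}. In those algorithms some errors persist from one iteration to the next,
and wider intervals may be attainable.

\section{Conclusion}

We have constructed symmetric matrices whose computed products contain a
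predictable nonsymmetric error. On these matrices, the intervals in Greenbaum's
theory give a lower bound on the residual of an actual floating point computation.
For sufficiently large precision, standard CG can then need order $\sqrt\kappa$
iterations in polylogarithmic dimension, and $\exp(\Omega(\sqrt n))$ iterations in
dimension $n$. For the non-pipelined recurrences, no other choice of positive
scalars removes the exponential worst case for the updated residual.

\appendix
\section{The scalars and the residual gap of HS-CG}

The following estimates are of a familiar kind; compare the local orthogonality
analysis in \cite{StT}. We include a proof for the system \eqref{system}. Let
$\hat\kappa=1/\min_i\lambda_i$ and $\zeta=\epsilon(n+L)\sqrt{\hat\kappa}$.

\begin{lemma}\label{lem:hs}
Suppose that $L\ge3C_0$, that $1\le k\le\Delta/(C_0\epsilon L)$, and that
$k\zeta\hat\kappa$ is below a small absolute constant. Then the first $k$ steps of
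floating point HS-CG on \eqref{system} are well defined, the scalars are positive
and satisfy assumption (a), and
\[
\|\vec b-\vec A\vec x_k-\vec r_k\|\le Ck\zeta\sqrt{\hat\kappa}\,\|\vec b\| .
\]
\end{lemma}

\begin{proof}
Let $\vec B$ be the diagonal matrix with blocks $\sqrt{\lambda_i}\,\vec I_{31}$.
By Lemma~\ref{lem:block}, for a floating point vector $\vec v$ with patterned
blocks, both $\vec A\vec v$ and $\fp(\vec A\vec v)$ are within
$C\epsilon L\|\vec B\vec v\|$ of $\vec B^2\vec v$. Define
$\nu_j=\|\vec r_j\|^2$ and $\mu_j=\|\vec B\vec p_j\|^2$ exactly from the computed
vectors. While these are nonzero, the computed scalars \eqref{hs} satisfy
\[
\alpha_j=(1+O(\zeta))\,\nu_j/\mu_j,\qquad
\beta_j=(1+O(n\epsilon))\,\nu_j/\nu_{j-1}.
\]
Set $\hat a_{-1}=0$ and
\[
\vec v_{2j}=\frac{(-1)^j\vec r_j}{\sqrt{\nu_j}},\quad
\vec v_{2j+1}=\frac{(-1)^j\vec B\vec p_j}{\sqrt{\mu_j}},\quad
\hat a_{2j}=\sqrt{\frac{\mu_j}{\nu_j}},\quad
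\hat a_{2j+1}=\frac{\sqrt{\mu_j\nu_{j+1}}}{\nu_j}.
\]
The update errors are entrywise and $\vec B$ is diagonal. So the updates of
$\vec p_j$ and $\vec r_{j+1}$ give
\begin{equation}\label{unit}
\hat a_t\vec v_{t+1}+\hat a_{t-1}\vec v_{t-1}=\vec B\vec v_t+\vec f_t,\qquad
\|\vec f_t\|\le C\zeta(1+\hat a_{t-1}).
\end{equation}
Consider the quantities
\[
X_t=\hat a_t^2-\langle\hat a_t\vec v_{t+1},\vec B\vec v_t\rangle,\qquad
Y_t=\langle\hat a_t\vec v_{t+1},\vec B^{-1}\vec v_t\rangle,
\]
with $X_{-1}=Y_{-1}=0$. Take the inner product of \eqref{unit} with
$\hat a_t\vec v_{t+1}-\hat a_{t-1}\vec v_{t-1}$, and then with
$\vec B^{-1}\vec v_t$. This gives
\[
X_t-X_{t-1}=\langle\hat a_t\vec v_{t+1}-\hat a_{t-1}\vec v_{t-1},\vec f_t\rangle,
\qquad
Y_t+Y_{t-1}=1+\langle\vec B^{-1}\vec v_t,\vec f_t\rangle .
\]

We argue by induction on $t<2k$. Suppose that $\hat a_l\le2$ for $l<t$. Then
\eqref{unit} gives $\hat a_t\le4$, so $X_t\le Ck\zeta\le2$. Since
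$\hat a_t^2-\hat a_t\le X_t$, it follows that $\hat a_t\le2$. Likewise, $Y_t$ is
within $Ck\zeta\sqrt{\hat\kappa}$ of $1$ for even $t$, and of $0$ for odd $t$. In
particular $\vec r_j\ne\vec0$ implies $\vec p_j\ne\vec0$. The scalars computed so
far are therefore positive, with $1/\alpha_j\le5$ and
$\beta_j/\alpha_{j-1}\le5$. So (a) holds, and Theorem~\ref{thm:main} shows that
$\vec r_{j+1}\ne\vec0$. This closes the induction.

Next, for odd $t$, take the inner product of \eqref{unit} with
$\vec B^{-2}(\hat a_t\vec v_{t+1}-\hat a_{t-1}\vec v_{t-1})$. We get
\[
\|\hat a_t\vec B^{-1}\vec v_{t+1}\|^2-\|\hat a_{t-1}\vec B^{-1}\vec v_{t-1}\|^2
=Y_t-Y_{t-1}+O(\zeta\hat\kappa)<0 .
\]
This says that $\|\vec B^{-1}\vec r_j\|$ decreases, so
$\|\vec r_j\|\le\sqrt{\hat\kappa}\,\|\vec b\|$. The updates of the residual and
the iterate satisfy
\begin{align*}
\|\vec r_{j+1}-\vec r_j+\alpha_j\vec B^2\vec p_j\|
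&\le C\zeta(\|\vec r_j\|+\alpha_j\|\vec B^2\vec p_j\|),\\
\|\vec B^2(\vec x_{j+1}-\vec x_j-\alpha_j\vec p_j)\|
&\le C\epsilon(\|\vec B^2\vec x_j\|+\alpha_j\|\vec B^2\vec p_j\|).
\end{align*}
The first inequality gives
$\alpha_j\|\vec B^2\vec p_j\|\le C\sqrt{\hat\kappa}\,\|\vec b\|$. Summing the
errors, we obtain by induction
\[
\|\vec B^2\vec x_j\|\le3\sqrt{\hat\kappa}\,\|\vec b\|,\qquad
\|\vec b-\vec B^2\vec x_j-\vec r_j\|\le Cj\zeta\sqrt{\hat\kappa}\,\|\vec b\| .
\]
Finally, $\|(\vec A-\vec B^2)\vec x_k\|\le C\zeta\|\vec B^2\vec x_k\|$, which
completes the proof.
\end{proof}

\end{document}
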